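# Rademacher Observations: How Many Are Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rademacher observation, or rado, is a sum of labelled observations over a subset of a training sample. Nock, Patrini and Friedman expressed the logistic loss of $m$ examples through their $2^m$ rados, and bounded the error made when only $n$ random rados are kept. For a classifier with non-vanishing margins, that bound is void until $n$ is exponential in $m$, and we show that their empirical risk really needs that many. We then reweight the Taylor coefficients of this risk. From the same random rados, the new risk approximates the logistic loss to any fixed accuracy with $n$ *polynomial* in $m$. The guarantee is two-sided, uniform over a ball of classifiers, and free of the dimension. It is also optimal among all procedures. Let $\mathcal E_k$ be the best uniform error of degree-$2k$ polynomials for the logistic loss on the margin range $[-r,r]$. Accuracy $\varepsilon\in(\mathcal E_{k+1},\mathcal E_k)$ takes $\Theta(m^{2k})$ rados. For vanishing $\varepsilon$, we find the logarithm of the optimal number of rados with its leading constant, both for estimating the loss and for minimizing it. Minimization needs half the exponent of estimation, and a gradient algorithm attains it.

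## 1 Introduction

We study a quantitative question about learning from aggregates:

> *How many random subset sums of a training sample does it take to know its logistic loss, and how many to minimize it?*

These sums are the Rademacher observations (rados) of Nock, Patrini and Friedman [11], who proposed them as an input for learners that should not see individual examples. For linear classifiers, the logistic loss over $m$ examples is an increasing function of an exponential risk over all $2^m$ rados. Only a subset of rados can be used in practice, so the approach rests on a sampling theorem [11, Theorem 3]. Later work extended the equivalence to regularized and other losses [10], and showed that the square loss corresponds to a mean-variance criterion on rados [10, 12]. For the logistic loss, the sampling bound in [10] is an application of the one in [11], and we know of no stronger bound for rados.

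That bound contains a ratio $\varrho$ which grows exponentially with $m$. General results on importance sampling replace such a ratio by a second moment [6] or by the exponential of a relative entropy [4]. Here these are exponential too. This is unavoidable for the risk of [11], which we show to be off by a constant until exponentially many rados are drawn.

Our first and main contribution is a sampling theorem that needs only polynomially many rados. It concerns a *filtered* rado-risk, obtained by multiplying the low-order Taylor coefficients of the original risk by fixed numbers and dropping the others. The construction combines three known ideas. Cumulants of a random linear form reveal power sums of its coefficients, as Chen, De and Servedio used for sparsity testing [5]. Polynomial approximation of the logistic loss gives approximate sufficient statistics, as in Huggins, Adams and Broderick [8]. Recovering a log-partition function from its derivatives at the origin is the principle of Barvinok's interpolation [1]. Our analysis controls all the empirical cumulants at once, over all classifiers and in any dimension, with the right dependence on their order.

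Our second contribution is an algorithm which minimizes the logistic loss over the examples while seeing only rados. It needs no weak learning assumption.

Our third contribution is a set of matching lower bounds, valid for every procedure. They use the duality between polynomial approximation and moment matching known from functional estimation [3, 9, 13]. They also use the interlaced Chebyshev nodes with which Diakonikolas, Kane and Stewart proved hardness for Poisson binomial distributions [7]. Rados raise a further difficulty: they are observed without noise, so their low-order digits can betray the sample. We build samples whose own examples supply the missing noise.

§2 gives the sampling theorem, §3 the algorithm and §4 the lower bounds. §5 concludes, and all proofs are collected in the Appendix (§6).

## 2 Sampled rados and the logistic loss

Let $\mathcal S=\{(x_i,y_i):i\in[m]\}$, with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. We scale the data so that $\|x_i\|_2\le1$, and take classifiers $\theta$ in the closed Euclidean ball $\mathcal B_r$ of radius $r>0$. The vectors $y_ix_i$ are the *edges*, and $z_i=y_i\theta^\top x_i\in[-r,r]$ are the *margins*. The logistic loss is
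$$F(\theta)=\frac1m\sum_i\ell(z_i),\qquad \ell(z)=\log(1+e^{-z})=\log2-\frac z2+g(z),\qquad g(z)=\log\cosh\frac z2 .$$
The rado with signature $\sigma\in\Sigma_m=\{-1,1\}^m$ is $\pi_\sigma=\frac12\sum_i(\sigma_i+y_i)x_i$. For uniform $\sigma$, it contains each edge independently with probability $1/2$. For a multiset $\mathcal U$ of $n$ signatures, the exponential and logistic rado-risks are
$$Z(\theta,\mathcal U)=\frac1n\sum_{\sigma\in\mathcal U}e^{-\theta^\top\pi_\sigma},\qquad R(\theta,\mathcal U)=\log2+\frac1m\log Z(\theta,\mathcal U).$$
Since $Z(\theta,\Sigma_m)=\prod_i(1+e^{-z_i})/2$, we have the identity of [11]:
$$F(\theta)=R(\theta,\Sigma_m).\tag1$$

Now draw $\mathcal U$ i.i.d. and uniformly from a nonempty set $\Sigma\subseteq\Sigma_m$. Theorem 3 of [11] states that, with probability at least $1-\eta$, classifiers in a set $\Theta$ inside the ball satisfy
$$F(\theta)\le R(\theta,\mathcal U)+Q-\frac1m\log\Big(1-\frac q{\sqrt n}\Big).\tag2$$
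Here $Q=0$ if $\Sigma=\Sigma_m$, and $q$ has order
$$\varrho\,\sqrt{r\max_{\sigma\in\Sigma}\|\pi_\sigma\|_2+d\log\frac{2en}d+\log\frac1\eta},\qquad \varrho=\frac{\sup_{\theta'\in\Theta}\max_{\sigma\in\Sigma}e^{-\theta'^\top\pi_\sigma}}{Z(\theta,\Sigma)}.$$
Ineq. (2) needs $n>q^2$. Our first lemma measures this requirement, and shows that a better analysis of $R$ cannot make it polynomial.

**Lemma 1.** *Let $\Sigma=\Sigma_m$, $\theta\in\Theta$ and $\Gamma=\frac1m\sum_i\log(1+\tanh^2(z_i/4))$. Then $\varrho\ge e^{m\Gamma}$. Moreover, with probability at least $1-\eta$,*
$$F(\theta)-R(\theta,\mathcal U)\ \ge\ \Gamma-\frac1m\log\frac n{\eta^2}.$$

(Proved in Subsection 6.1.) If a constant fraction of the margins are bounded away from zero, then $\Gamma$ is bounded away from zero too. We must therefore use the rados differently.

For a function $G$ analytic near $0$, let $[G]_j(\theta)$ be the coefficient of $t^j$ in $G(t\theta)$. Writing $R=R(\cdot,\mathcal U)$, the quantity $m\,j!\,[R]_j(\theta)$ is, for $j\geq 1$, the $j$-th cumulant of the $n$ numbers $-\theta^\top\pi_\sigma$, $\sigma\in\mathcal U$. Euler's product
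$$\cosh\frac z2=\prod_{l\ge0}\Big(1+\frac{z^2}{(2l+1)^2\pi^2}\Big)\tag3$$
shows that $g(z)=\sum_{j\ge1}c_jz^{2j}$ near $0$, where
$$c_j=\frac{(-1)^{j+1}}j\sum_{l\ge0}\big((2l+1)\pi\big)^{-2j},\qquad\text{so}\qquad |c_j|\ge\frac1{j\pi^{2j}}.\tag4$$

**Definition 2.** Let $P(z)=\sum_{j=0}^kp_jz^{2j}$. Its *filter* is given by $\phi_1=1$, $\phi_{2j}=p_j/c_j$ for $j\in[k]$, and $\phi_j=0$ otherwise. The *filtered rado-risk* is
$$R_P(\theta,\mathcal U)=\log2+p_0+\sum_{j=1}^{2k}\phi_j\,[R]_j(\theta).$$

Computing $R_P$ requires $m$ and the rados, but not their signatures. By (1), its value on the complete set of rados is
$$F_P(\theta):=R_P(\theta,\Sigma_m)=\frac1m\sum_i\Big(\log2-\frac{z_i}2+P(z_i)\Big).$$
We can now state our main result. Throughout, $\|\cdot\|_\infty$ is the supremum norm on $[-r,r]$.

**Theorem 3.** *Let $1\le k\le m$, and let $P$ be an even polynomial of degree at most $2k$ with $\|P\|_\infty\le r$. Let $\mathcal U$ consist of $n$ i.i.d. uniform draws from $\Sigma$, and put*
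$$\tau=\frac{|\Sigma|}{2^m},\qquad\xi=\sqrt{\frac1{n\tau}+\frac{1-\tau}\tau},\qquad\delta=\frac{12\,\xi}m\Big(\frac{270\,m}k\Big)^k .$$
*If $\delta\le1$, then with probability at least $8/9$, every $\theta\in\mathcal B_r$ satisfies*
$$|R_P(\theta,\mathcal U)-F_P(\theta)|\le r\delta,\qquad\|\nabla R_P(\theta,\mathcal U)-\nabla F_P(\theta)\|_2\le\delta,\tag5$$
*and consequently*
$$|F(\theta)-R_P(\theta,\mathcal U)|\ \le\ \|P-g\|_\infty+r\delta.\tag6$$

(Proved in Subsection 6.2.) For plain random rados, $\Sigma=\Sigma_m$ and $\xi=1/\sqrt n$. Unlike (2), ineq. (6) is two-sided and involves neither $\varrho$ nor $d$. It therefore covers infinite-dimensional feature maps, by restriction to the span of the sample. The term $(1-\tau)/\tau$ is a structural penalty, as $Q$ is in (2). It allows $\Sigma$ to exclude rare signatures, but gives no information for small sets $\Sigma$.

It remains to choose $P$. The Taylor series of $g$ diverges for $|z|>\pi$, so we expand in Chebyshev polynomials $T_j$, as in [8]. We need the exact coefficients because they also drive the lower bounds. Let
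$$\omega(t)=\operatorname{arsinh}\frac\pi t,\qquad\omega=\omega(r),\qquad A_j(t)=\frac2j\sum_{l\ge0}\exp\Big(-2j\operatorname{arsinh}\frac{(2l+1)\pi}t\Big).$$

**Lemma 4.** *For $t>0$ and $|x|\le1$,*
$$g(tx)=\sum_{j\ge1}A_j(t)\big(1-(-1)^jT_{2j}(x)\big).\tag7$$
*The polynomial $P_k(z)=\sum_{j\ge1}A_j(r)-\sum_{j=1}^k(-1)^jA_j(r)T_{2j}(z/r)$ satisfies $\|P_k\|_\infty\le r$,*
$$\|P_k-g\|_\infty\le\frac r2e^{-2k\omega},\qquad\|P_k'-g'\|_\infty\le D_k:=\frac{2(k+1)e^{-2k\omega}}{(1-e^{-2\omega})^2}.$$

**Corollary 5.** *Let $0<\varepsilon<r$ and $0<\eta<1$, and suppose $k=\lceil\log(r/\varepsilon)/(2\omega)\rceil\le m$. Draw $\lceil4\log(1/\eta)\rceil$ independent batches, each of*
$$n\ \ge\ \Big(\frac{24r}{m\varepsilon}\Big)^2\Big(\frac{270\,m}k\Big)^{2k}$$
*plain random rados. Let $\widehat F(\theta)$ be a median of the values $R_{P_k}(\theta,\mathcal U)$ over the batches. Then $\sup_{\mathcal B_r}|\widehat F-F|\le\varepsilon$ with probability at least $1-\eta$.*

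(Both are proved in Subsection 6.3.) For fixed $r$ and $\varepsilon$, the $e^{\Omega(m)}$ rados required by (2) have become $O(m^{2k-2})$ per batch.

## 3 Learning with filtered rados

The gradient of $R_P$ is a weighted sum of rados. Its weights are polynomials in the rados' margins and may be negative, unlike boosting weights. This leads to the following algorithm, for a nonempty closed convex set $\Theta\subseteq\mathcal B_r$.

> **Algorithm 1: Filtered rado descent**
>
> **Input:** rados $\pi_1,\dots,\pi_n$; integers $m,k,T$; the filter $\phi$ of $P_k$.
>
> **Step 1.** Pick $\theta_1\in\Theta$ and set $\alpha=2r/((2+D_k)\sqrt T)$.
>
> **Step 2.** For $t=1,\dots,T$:
>
> - **2.1.** Set $u_l=-\theta_t^\top\pi_l$. Compute the Taylor coefficients $v_0,\dots,v_{2k-1}$ of $z\mapsto\big(\frac1n\sum_le^{zu_l}\big)^{-1}$ at $0$.
> - **2.2.** Set $w_l=\frac1{mn}\sum_{i=0}^{2k-1}\frac{u_l^i}{i!}\sum_{j=i+1}^{2k}\phi_jv_{j-1-i}$ for $l\in[n]$.
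> - **2.3.** Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\alpha\sum_lw_l\pi_l$ on $\Theta$.
>
> **Return** $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

An iteration takes one projection and $O(n(d+k)+k^2)$ arithmetic operations.

**Theorem 6.** *In the setting of Theorem 3, with $P=P_k$ and $\delta\le1$, the following holds with probability at least $8/9$:*
$$F(\bar\theta)-\min_\Theta F\ \le\ \min\Big\{2rD_k,\ 2\cosh^2(r/2)\,D_k^2\Big\}+2r\delta+\frac{2r(2+D_k)}{\sqrt T}.$$

(Proved in Subsection 6.4.) The left-hand side is measured on the examples, and $R_P$ need not be convex. The approximation error enters *squared*. At high accuracy, learning therefore needs only half the degree that estimation needs. The next section shows that this gap is intrinsic.

## 4 From too few rados to the loss: hardness results

Fix $r>0$. Consider arbitrary randomized procedures that know $m$ and $r$ and receive $n$ plain random rados. A procedure must succeed with probability at least $2/3$ on every sample of $m$ examples with $\|x_i\|_2\le1$, in every dimension. We define two sample complexities:

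- $n_{\rm est}(m,\varepsilon)$ is the least $n$ for which one can output a function $\widehat F$ with $\sup_{\mathcal B_r}|\widehat F-F|\le\varepsilon$;
- $n_{\rm learn}(m,\varepsilon)$ is the least $n$ for which one can output $\hat\theta\in\mathcal B_r$ with $F(\hat\theta)\le\min_{\mathcal B_r}F+\varepsilon$.

All the lower bounds below already hold for $d=1$.

### 4.1 The optimal number of rados

Let $\mathcal E_k$ be the minimum of $\|P-g\|_\infty$ over even polynomials of degree at most $2k$. For $k\ge1$, symmetry shows that this is also the distance from $\ell$ to all polynomials of degree at most $2k$. The sequence is positive and non-increasing, and tends to $0$.

**Theorem 7.** *Fix $k\ge1$ and $\varepsilon>0$, and let $m\to\infty$. If $\varepsilon>\mathcal E_k$, then $n_{\rm est}=O(m^{2k-2})$. If $\varepsilon<\mathcal E_k$, then $n_{\rm est}=\Omega(m^{2k})$. In particular,*
$$n_{\rm est}(m,\varepsilon)=\Theta(m^{2k})\qquad\text{whenever }\ \mathcal E_{k+1}<\varepsilon<\mathcal E_k .$$

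(Proved in Subsection 6.6.) The best possible accuracy is thus a staircase: it converges to $\mathcal E_k$ throughout the range $m^{2k-2}\ll n\ll m^{2k}$. The filtered risk attains every step. The regime $1\ll n\ll m$ advocated in [11] lies on the first step, where the mean and covariance of the rados already give the optimal worst-case accuracy $\mathcal E_1$.

We next let the accuracy improve with the sample size.

**Theorem 8.** *Let $m\to\infty$ and $\varepsilon=\varepsilon(m)\to0$, with $\lambda:=\log(1/\varepsilon)=o\big(\sqrt{m/\log m}\big)$. Then*
$$\log n_{\rm est}=(1+o(1))\,\frac{\lambda\log(m/\lambda)}{\operatorname{arsinh}(\pi/r)},\qquad\log n_{\rm learn}=(1+o(1))\,\frac{\lambda\log(m/\lambda)}{2\operatorname{arsinh}(\pi/r)}.$$

(Proved in Subsection 6.7.) Corollary 5 and Algorithm 1 achieve these two rates.

### 4.2 Samples with indistinguishable rados

Both lower bounds come from one construction. Fix $\gamma\in(0,1)$. Given an integer $K\ge2$ and a *block* $a\in[-1,1]^b$, put
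$$N=\lfloor\gamma m/b\rfloor,\qquad L=\lceil(K+2)\log_2m\rceil,\qquad M=m-Nb-(K+1)L.$$
Let $\mathcal S(a)$ be a one-dimensional sample whose $m$ edges form three groups:

- the *signal*: $N$ copies of $a$, with entries rounded towards zero to multiples of $2^{-L}$;
- the *mask*: $M$ edges equal to $\pm1$, with arbitrary fixed signs;
- the *dither*: $K+1$ copies of $(2^{-1},2^{-2},\dots,2^{-L})$.

**Lemma 9.** *There is $c>0$, depending only on $\gamma$, with the following property. Let $K$, $b$ and $a,a'\in[-1,1]^b$, all possibly depending on $m$, satisfy $b+K^2\log m=o(m)$ and*
$$\sum_ia_i^j=\sum_i(a_i')^j\qquad(1\le j<K).$$
*Use the same mask in $\mathcal S(a)$ and $\mathcal S(a')$. For large $m$ and every*
$$n\le c^{\,b+K}m^{-2}(m/K)^K,$$
*the laws of $n$ plain random rados from the two samples are at total variation distance less than $1/3$.*

(Proved in Subsection 6.5.) The mask hides the signal at scales above $1$, and the dither hides it at smaller scales.

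## 5 Conclusion

Polynomially many random rados determine the logistic loss to any fixed accuracy, in any dimension. The exponential cost in the sampling theorem of [11] comes from the risk it uses, and filtering that risk brings the cost down to the optimal order. The lower bounds also set a limit on rados: in the worst case, beating accuracy $\mathcal E_1$ takes $\Omega(m^2)$ of them, far more than there are examples.

Our results concern uniform or nearly uniform signatures, and we have not optimized the numerical constants. The optimal trade-off for other designs, such as rados of fixed support, remains open.

## 6 Appendix: Proofs

Put $Y_\sigma=-\frac12\sum_i\sigma_ix_i$, so that $-\pi_\sigma=Y_\sigma-\frac12\sum_iy_ix_i$. Write $\mathbb E_0$ for the average over $\Sigma_m$, and let
$$\Lambda(\theta)=\mathbb E_0e^{\theta^\top Y_\sigma}=\prod_i\cosh\frac{\theta^\top x_i}2,\qquad\widehat\Lambda(\theta)=\frac1n\sum_{\sigma\in\mathcal U}e^{\theta^\top Y_\sigma}.$$
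By (1),
$$R(\theta,\mathcal U)-F(\theta)=\frac1m\log\frac{\widehat\Lambda(\theta)}{\Lambda(\theta)}.\tag8$$

### 6.1 Proof of Lemma 1

Taking $\theta'=\theta$ in the definition of $\varrho$ gives
$$\varrho\ge\frac{\max_\sigma e^{\theta^\top Y_\sigma}}{\Lambda(\theta)}=\prod_i\frac{e^{|z_i|/2}}{\cosh(z_i/2)}=\prod_i\Big(1+\tanh\frac{|z_i|}2\Big)\ge e^{m\Gamma}.$$
Since $\cosh2u=(1+\tanh^2u)\cosh^2u$, we have $\Lambda(\theta)=e^{m\Gamma}\Lambda(\theta/2)^2$. A sum of squares of positive numbers is at most the square of their sum, so $\widehat\Lambda(\theta)\le n\widehat\Lambda(\theta/2)^2$. By Markov's inequality, $\widehat\Lambda(\theta/2)\le\Lambda(\theta/2)/\eta$ with probability at least $1-\eta$. On that event $\widehat\Lambda(\theta)/\Lambda(\theta)\le n\eta^{-2}e^{-m\Gamma}$, and (8) concludes. ∎

### 6.2 Proof of Theorem 3

The idea is to bound (8) as a power series at the small radius $s=\sqrt{k/m}\le1$, where sampling is accurate, and then read off its coefficients.

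**A norm on power series.** A homogeneous polynomial of degree $j$ can be written uniquely as $H(\theta)=\langle\mathsf T,\theta^{\otimes j}\rangle$ with $\mathsf T$ a symmetric tensor. Let $\|H\|$ be the Euclidean norm of $\mathsf T$, which is Bombieri's norm [2]. By Cauchy–Schwarz, for $\theta\in\mathcal B_r$,
$$|H(\theta)|\le r^j\|H\|,\qquad\|\nabla H(\theta)\|_2\le jr^{j-1}\|H\|.\tag9$$
The tensor of a product $HH'$ is the symmetrization of $\mathsf T\otimes\mathsf T'$. Symmetrization is an orthogonal projection, so $\|HH'\|\le\|H\|\|H'\|$. Hence the norm
$$\|G\|_{(s)}=\sum_{j\ge0}s^j\|[G]_j\|$$
on formal power series is submultiplicative.

**The reciprocal of $\Lambda$.** The Taylor coefficients of $\sec$ are the absolute values of those of $1/\cosh$. Also, the polynomial $(\theta^\top x_i)^j$ has norm $\|x_i\|_2^j\le1$. Using $\cos u\ge1-u^2/2\ge e^{-u^2}$ on $[0,1]$, we get
$$\|1/\Lambda\|_{(s)}\le\sec(s/2)^m\le e^{ms^2/4}=e^{k/4}.\tag{10}$$

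**The sampling error.** Khintchine's inequality for even moments states that $\mathbb E_0(\sum_i\sigma_it_i)^{2j}\le(2j-1)!!\,(\sum_it_i^2)^j$. Apply it to each coordinate of $Y_\sigma$, and apply the triangle inequality in $L^j$ to the sum of the squared coordinates. This yields
$$\mathbb E_0\|Y_\sigma\|_2^{2j}\le(2j-1)!!\,(m/4)^j\le j!\,(m/2)^j.$$
The tensor of $j!\,[\widehat\Lambda-\Lambda]_j$ is $\frac1n\sum_{\sigma\in\mathcal U}Y_\sigma^{\otimes j}-\mathbb E_0Y_\sigma^{\otimes j}$. The sampling law has density $\mathbf 1_\Sigma/\tau$ with respect to the uniform law. So this tensor has total variance at most $\frac1{n\tau}\mathbb E_0\|Y_\sigma\|_2^{2j}$. Its mean is $\mathbb E_0[(\mathbf 1_\Sigma/\tau-1)Y_\sigma^{\otimes j}]$, whose squared norm is at most $\frac{1-\tau}\tau\mathbb E_0\|Y_\sigma\|_2^{2j}$ by Cauchy–Schwarz. Therefore
$$\mathbb E\|[\widehat\Lambda-\Lambda]_j\|^2\le\xi^2\frac{(m/2)^j}{j!}.$$
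The constant term of $\widehat\Lambda-\Lambda$ is zero. The triangle inequality in $L^2$, followed by Cauchy–Schwarz, gives
$$\Big(\mathbb E\|\widehat\Lambda-\Lambda\|_{(s)}^2\Big)^{1/2}\le\xi\sum_{j\ge1}2^{-j/2}\sqrt{\frac{k^j}{j!}}\le\xi e^{k/2}.$$
By Markov's inequality, $\|\widehat\Lambda-\Lambda\|_{(s)}\le3\xi e^{k/2}$ with probability at least $8/9$. We work on this event from now on.

**The logarithm.** Let $V=(\widehat\Lambda-\Lambda)/\Lambda$. By (10), $\|V\|_{(s)}\le3\xi e^{3k/4}$. This is at most $1/2$, because
$$1\ge\delta=12\xi\,\frac{270^k}k\Big(\frac mk\Big)^{k-1}\ge6\xi e^{3k/4}.$$
Let $G=R(\cdot,\mathcal U)-F$. By (8), $G=\frac1m\log(1+V)$ as power series, so
$$\|G\|_{(s)}\le\frac1m\sum_{i\ge1}\frac{\|V\|_{(s)}^i}i\le\frac{6\xi e^{3k/4}}m.\tag{11}$$

**The filter.** Bernstein's growth lemma states that a polynomial of degree at most $2k$, bounded by $1$ on $[-1,1]$, is bounded by $\rho^{2k}$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. For $\rho=1+\sqrt2$, this ellipse contains the unit disc and $\rho^2<6$. Cauchy's estimate for $z\mapsto P(rz)$ then gives $|p_j|r^{2j}\le6^kr$. Together with (4), this shows
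$$|\phi_j|r^j\le rk(6\pi^2)^k\qquad(1\le j\le2k).$$
Moreover $s^{-j}\le(m/k)^k$ for $j\le2k$. By (11),
$$\sum_{j=1}^{2k}j|\phi_j|r^j\|[G]_j\|\le2rk^2\Big(\frac{6\pi^2m}k\Big)^k\|G\|_{(s)}\le\frac{12r\xi}m\,k^2\Big(\frac{6\pi^2e^{3/4}m}k\Big)^k\le r\delta .$$
The last step uses $k^2\le2.1^k$ and $2.1\cdot6\pi^2e^{3/4}<270$. Since $R_P-F_P=\sum_j\phi_j[G]_j$, ineq. (9) yields both parts of (5). Finally, $|F_P-F|\le\|P-g\|_\infty$ on $\mathcal B_r$, which gives (6). ∎

### 6.3 Proofs of Lemma 4 and Corollary 5

Let $y>0$ and $q=e^{-\operatorname{arsinh}y}$, so that $y=(1-q^2)/(2q)$. For $x=\cos\psi$,
$$|1+q^2e^{2\mathrm i\psi}|^2=(1-q^2)^2+4q^2x^2=(1-q^2)^2(1+x^2/y^2).$$
Take logarithms, expand, and use $T_{2j}(x)=\cos2j\psi$:
$$\log(1+x^2/y^2)=\sum_{j\ge1}\frac{2q^{2j}}j\big(1-(-1)^jT_{2j}(x)\big).$$
All terms are nonnegative. Summing over $y=(2l+1)\pi/t$ and using (3) proves (7).

Write $A_j=A_j(r)$. Averaging (7) over $\psi$ and using $0\le g(z)\le|z|/2$ shows that $\sum_jA_j\le r/2$. The definition of $A_j$ gives $(j+k)A_{j+k}\le e^{-2k\omega}jA_j$. Hence
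$$\|P_k-g\|_\infty\le\sum_{j>k}A_j\le\frac r2e^{-2k\omega},$$
and in particular $\|P_k\|_\infty\le r$.

The same inequality gives $jA_j\le\frac r2e^{-2(j-1)\omega}$. Since $|T_{2j}'|\le4j^2$ on $[-1,1]$,
$$\|P_k'-g'\|_\infty\le2\sum_{j>k}je^{-2(j-1)\omega}\le2(k+1)e^{-2k\omega}\sum_{i\ge0}(i+1)e^{-2i\omega}=D_k .$$
This proves Lemma 4.

In Corollary 5, the choices of $k$ and $n$ make both terms on the right of (6) at most $\varepsilon/2$, and give $\delta\le1$. Each batch is thus uniformly $\varepsilon$-accurate with probability at least $8/9$. With $B$ batches, Hoeffding's inequality bounds the probability that at least half fail by $\exp(-2B(7/18)^2)\le e^{-B/4}\le\eta$. If more than half succeed, the median is $\varepsilon$-accurate at every $\theta$. ∎

### 6.4 Proof of Theorem 6

With $u_l=-\theta^\top\pi_l$, we have
$$\nabla_\theta\big(R(z\theta,\mathcal U)\big)=-\frac z{mn}\Big(\sum_l\pi_le^{zu_l}\Big)\Big(\frac1n\sum_le^{zu_l}\Big)^{-1}.$$
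Extract the coefficient of $z^j$, multiply by $\phi_j$ and sum over $j$. This shows that $h_t:=\nabla R_P(\theta_t,\mathcal U)$ equals $-\sum_lw_l\pi_l$.

Assume (5), and let $\theta^*$ minimize $F$ on $\Theta$. Since $|\ell'|\le1$, we have $\|h_t\|_2\le1+D_k+\delta\le2+D_k$. We follow the usual analysis of projected gradient steps [14]. Projection is non-expansive, so
$$2\alpha\,h_t^\top(\theta_t-\theta^*)\le\|\theta_t-\theta^*\|_2^2-\|\theta_{t+1}-\theta^*\|_2^2+\alpha^2(2+D_k)^2 .$$
Summing over $t$ gives
$$\frac1T\sum_th_t^\top(\theta_t-\theta^*)\le\frac{2r(2+D_k)}{\sqrt T}.\tag{12}$$

Let $\nu_t=\big(\frac1m\sum_i((\theta_t-\theta^*)^\top x_i)^2\big)^{1/2}\le2r$. By Lemma 4 and Cauchy–Schwarz,
$$\big|(\nabla F(\theta_t)-\nabla F_P(\theta_t))^\top(\theta_t-\theta^*)\big|\le D_k\nu_t .$$
On $[-r,r]$ we have $\ell''\ge\mu:=1/(4\cosh^2(r/2))$. Therefore
$$F(\theta_t)-F(\theta^*)\le\nabla F(\theta_t)^\top(\theta_t-\theta^*)-\frac\mu2\nu_t^2\le h_t^\top(\theta_t-\theta^*)+2r\delta+D_k\nu_t-\frac\mu2\nu_t^2 .$$
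The last two terms total at most $\min\{2rD_k,D_k^2/(2\mu)\}$. Average over $t$, then use (12) and the convexity of $F$. ∎

### 6.5 Proof of Lemma 9

For densities $p,p'$, let $\mathsf H^2=\int(\sqrt p-\sqrt{p'})^2$. We use four standard facts. The Hellinger distance $\mathsf H$ is a metric. It bounds the total variation distance. It does not increase when the same independent variable is added to both sides. For $n$ independent copies, $\mathsf H^2$ grows by a factor of at most $n$.

Put $w=b+K+1$. For large $m$, we have $M\ge(1-\gamma)m/2$ and $w\le M/16$. Define
$$B=\sum_{i=1}^b\beta_ia_i,\qquad B'=\sum_{i=1}^b\beta_ia'_i,\qquad\Xi=X+U_0+\dots+U_K .$$
Here the $\beta_i$ are fair bits, $X$ is Binomial$(M,1/2)$, the $U_i$ are uniform on $[0,1)$, and all these variables are independent. The $j$-th cumulant of $B$ is $\sum_ia_i^j$ times that of a fair bit. So $B$ and $B'$ have the same moments of order less than $K$.

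**Step 1: one block.** We prove that, for an absolute constant $C\ge1$,
$$\mathsf H^2(B+\Xi,B'+\Xi)\le C^{b+K}(K/M)^K.\tag{13}$$

Let $\mathrm b_M$ be the mass function of $X$, and write $\Delta u(j)=u(j)-u(j-1)$. The generating function of $\Delta^K\mathrm b_M$ is $(1-z)^K((1+z)/2)^M$. Hence, for $\zeta$ uniform on $\{0,1\}^{M+K}$,
$$\Delta^K\mathrm b_M(j)=2^K\,\mathrm b_{M+K}(j)\ \mathbb E\Big[(-1)^{\zeta_1+\dots+\zeta_K}\ \Big|\ \textstyle\sum_i\zeta_i=j\Big].$$
By symmetry, the conditional expectation is the average of the $\binom{M+K}K$ parities on $K$ coordinates. These parities are orthonormal. We obtain the classical norm identity for Krawtchouk polynomials:
$$\sum_{j=0}^{M+K}\frac{(\Delta^K\mathrm b_M(j))^2}{\mathrm b_{M+K}(j)}=\frac{4^K}{\binom{M+K}K}\le\Big(\frac{4K}M\Big)^K.\tag{14}$$

The variable $X+U_0$ has density $\mathrm b_M(\lfloor x\rfloor)$. Convolving with a uniform density and then differentiating amounts to applying $\Delta$. So the density $f$ of $\Xi$ has a Lipschitz derivative of order $K-1$, and $f^{(K)}(x)=\Delta^K\mathrm b_M(\lfloor x\rfloor)$ almost everywhere.

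The densities in (13) are $p(x)=\mathbb Ef(x-B)$ and $p'(x)=\mathbb Ef(x-B')$. Expand $f$ around $x$. The terms of order less than $K$ cancel, and $|B|,|B'|\le b$. Since $b^K/K!\le e^b$,
$$|p(x)-p'(x)|\le2e^b\max_{|j-x|\le b+1}|\Delta^K\mathrm b_M(j)|.\tag{15}$$

Let $x\in I=[3M/8,5M/8]$. The integers within distance $w$ of $x$ lie in $[M/4,3M/4]$, where consecutive values of $\mathrm b_M$ have ratio in $[1/3,3]$. Now
$$p(x)=\mathbb E\,\mathrm b_M(\lfloor x-B-U_1-\dots-U_K\rfloor)$$
is an average of $\mathrm b_M$ over such integers. So is $\mathrm b_{M+K}(j)=\sum_i\mathrm b_K(i)\mathrm b_M(j-i)$, whenever $|j-x|\le b+1$. Thus $\mathrm b_{M+K}(j)\le9^wp(x)$ for these $j$. Square (15), bound the maximum by a sum, integrate, and use (14):
$$\int_I\frac{(p-p')^2}p\le4e^{2b}\,9^w\,(2b+2)\Big(\frac{4K}M\Big)^K.$$

If $B+\Xi$ or $B'+\Xi$ falls outside $I$, then $|X-M/2|>M/16$. By Hoeffding's inequality and $e^{-u}\le(K/u)^K$,
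$$\int_{\mathbb R\setminus I}(p+p')\le4e^{-M/128}\le4\Big(\frac{128K}M\Big)^K.$$
Since $(\sqrt p-\sqrt{p'})^2\le\min\{(p-p')^2/p,\ p+p'\}$, ineq. (13) follows.

**Step 2: all blocks.** Let $M_-$ be the number of negative edges in the mask. Put $W=B_1+\dots+B_N+\Xi-M_-$, with independent copies $B_i$ of $B$, and define $W'$ likewise from $B'$. Replacing one block at a time gives
$$\mathsf H(W,W')\le N\,\mathsf H(B+\Xi,B'+\Xi).$$
So $n$ copies of $W$ and $n$ copies of $W'$ are at total variation distance at most $m\sqrt{nC^{b+K}(K/M)^K}$.

**Step 3: actual rados.** Let $\pi$ be a plain random rado of $\mathcal S(a)$. The contribution of the mask has the law of $X-M_-$. The copies of the dither contribute independent variables $d_0,\dots,d_K$, each uniform on $2^{-L}\{0,\dots,2^L-1\}$.

Take independent $V_0,\dots,V_K$ uniform on $[0,1)$. Couple $\pi$ with $W$ by setting $U_i=d_i+2^{-L}V_i$ and using the same bits for the signal and the mask. Then
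$$\pi+2^{-L}V_0=U_0+S_1,\qquad W=U_0+S_2,$$
where $(S_1,S_2)$ is independent of $U_0$ and $|S_1-S_2|\le(Nb+K)2^{-L}\le m2^{-L}$. Translating $U_0$ by $u$ changes its law by at most $|u|$ in total variation. Hence $\pi+2^{-L}V_0$ and $W$ are at distance at most $m2^{-L}$.

The same holds for $\mathcal S(a')$ and $W'$. In both cases, $\pi$ is recovered from $\pi+2^{-L}V_0$ by rounding down to $2^{-L}\mathbb Z$. The two laws of $n$ rados are therefore at distance at most
$$m\sqrt{nC^{b+K}(K/M)^K}+2nm2^{-L}.$$
For $c\le1$ and $n\le c^{b+K}m^{-2}(m/K)^K$, this is at most $\big(2cC/(1-\gamma)\big)^{(b+K)/2}+2/m$. It is less than $1/3$ for small enough $c$ and large $m$. ∎

### 6.6 Proof of Theorem 7

Let $\varepsilon>\mathcal E_k$, and let $P$ attain $\mathcal E_k$. As $0\le g\le r/2$ on $[-r,r]$, we have $\|P\|_\infty\le r$. Theorem 3 gives accuracy $\mathcal E_k+O(m^{k-1}/\sqrt n)$, so $O(m^{2k-2})$ rados suffice.

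For the lower bounds, here and in Subsection 6.7, we use two observations. First, suppose no output is correct for both $\mathcal S(a)$ and $\mathcal S(a')$. Success with probability $2/3$ on both then forces total variation distance at least $1/3$, so $n$ must exceed the bound in Lemma 9.

Second, let $F_a,F_{a'}$ be the two logistic losses, and put
$$\Psi(t)=\frac1b\sum_{i=1}^b\big(g(ta_i)-g(ta_i')\big).$$
The masks and dithers cancel in $F_a-F_{a'}$, and the blocks have equal sums. For $|t|\le r$, both $\ell(tx)$ and $\partial_t\ell(tx)$ are Lipschitz in $x\in[-1,1]$, with constants depending only on $r$. Accounting for rounding, we get, uniformly for $|t|\le r$,
$$F_a-F_{a'}=\frac{Nb}m\Psi+O(m^{-K-2}),\qquad F_a'-F_{a'}'=\frac{Nb}m\Psi'+O(m^{-K-2}),\tag{16}$$
where $Nb/m\to\gamma$.

Now let $\varepsilon<\mathcal E_k$. We use the standard dual certificate for best approximation (see [13, Appendix E]), made integral. The number $\mathcal E_k$ is the best error of polynomials of degree at most $k$ for $u\mapsto g(r\sqrt u)$ on $[0,1]$. By Chebyshev's alternation theorem, the optimal error equals $\pm\mathcal E_k$, with alternating signs, at some points $u_0<\dots<u_{k+1}$. The divided-difference weights $v_j=\prod_{l\ne j}(u_j-u_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $k$. Therefore
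$$\frac{\big|\sum_jv_j\,g(r\sqrt{u_j})\big|}{\sum_j|v_j|}=\mathcal E_k .$$
Move the $u_j$ to nearby distinct rationals in $[0,1]$ and recompute the $v_j$, keeping this ratio above $\varepsilon$. Then rescale the $v_j$ to integers.

Let $a$ contain $v_j$ copies of the pair $\pm\sqrt{u_j}$ for each $v_j>0$. Let $a'$ contain $|v_j|$ copies for each $v_j<0$. As $\sum_jv_j=0$, both blocks have length $b=\sum_j|v_j|$, which does not depend on $m$. Their odd power sums vanish, and their even power sums agree up to order $2k$. So Lemma 9 applies with $K=2k+2$.

By construction, $|\Psi(r)|>2\varepsilon$. Fix $\gamma<1$ with $\gamma|\Psi(r)|>2\varepsilon$. By (16), $|F_a(r)-F_{a'}(r)|>2\varepsilon$ for large $m$, so no estimate is correct for both samples. Lemma 9 gives $n_{\rm est}=\Omega(m^{K-2})=\Omega(m^{2k})$. ∎

### 6.7 Proof of Theorem 8

Fix a small $\zeta>0$. The hypothesis implies $\lambda\to\infty$ and $\log m\le2\log(m/\lambda)$ for large $m$. So any term $O(\lambda+\log m)$ is $o(\lambda\log(m/\lambda))$.

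**Upper bounds.** Suppose $k$ has order $\lambda$. In Theorem 3, we can make $\delta\le\varepsilon/(6r)$ with
$$\log n\le2k\log(m/\lambda)+O(\lambda).$$
For estimation, take $k=\lambda/(2\omega)+O(1)$ as in Corollary 5.

For learning, take $k=\lceil(1+\zeta)\lambda/(4\omega)\rceil$. Then $D_k^2=O(\lambda^2\varepsilon^{1+\zeta})=o(\varepsilon)$. Theorem 6, with $\Theta=\mathcal B_r$ and $T$ of order $\varepsilon^{-2}$, gives excess loss at most $\varepsilon$. Letting $\zeta\to0$ gives the claimed upper bound.

**The blocks.** For an integer $J$ of order $\lambda$, let $b=K=2J$. As in [7], take
$$a_i=\cos\frac{\pi i}J,\qquad a_i'=\cos\frac{\pi(i+1/2)}J\qquad(1\le i\le2J).$$
The averages of $T_l$ over $a$ and over $a'$ vanish unless $l=2Jh$ for an integer $h$. In that case they equal $1$ and $(-1)^h$ respectively. So the power sums of order less than $K$ agree. Also $K^2\log m=o(m)$. By Lemma 9, any task for which the two samples have no common correct output requires
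$$\log n\ge2J\log(m/\lambda)-O(\lambda+\log m).\tag{17}$$

By (7), for $t>0$,
$$(-1)^{J+1}\Psi(t)=2\sum_{h\ge1\text{ odd}}A_{Jh}(t).$$
Expand each $A_{Jh}$ by its definition. Every resulting term is positive and increasing in $t$, and one of them is $\frac4Je^{-2J\omega(t)}$. Since $\Psi$ is smooth, it follows that
$$|\Psi(t)|\ge\frac4Je^{-2J\omega(t)},\qquad|\Psi'(t)|\ge\frac{8\pi}{t\sqrt{t^2+\pi^2}}\,e^{-2J\omega(t)}.\tag{18}$$
For $t$ in a fixed compact subset of $(0,r]$, the errors $O(m^{-2J-2})$ in (16) are negligible next to these bounds.

**Lower bound for estimation.** Take $\gamma=1/2$ and $J=\lfloor(1-\zeta)\lambda/(2\omega)\rfloor$. By (16) and (18), for large $m$,
$$|F_a(r)-F_{a'}(r)|\ge\varepsilon^{1-\zeta}/J>2\varepsilon .$$
Apply (17) and let $\zeta\to0$.

**Lower bound for learning.** We use the signs of the mask to place the minimizers near $r$. Fix $0<t_0<t_1<r$, and choose the signs so that their average is within $2/M$ of $\tanh(t_1/2)$. An edge $x=\pm1$ contributes $\frac1{2m}(\tanh(t/2)-x)$ to $F'(t)$. Any other edge contributes at most $1/m$ in absolute value. Hence, for $F\in\{F_a,F_{a'}\}$,
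$$\Big|F'(t)-\frac M{2m}\Big(\tanh\frac t2-\tanh\frac{t_1}2\Big)\Big|\le\gamma+o(1).$$
Fix $\gamma$ small enough in terms of $t_0,t_1,r$. Then, for some constant $c_0>0$ and all large $m$, both losses satisfy $F'(t_0)\le-c_0$ and $F'(r)\ge c_0$. By convexity, their minimizers over $\mathbb R$ lie in $(t_0,r)$.

Suppose some $t\in[-r,r]$ is $\varepsilon$-optimal for both samples. Since $F''\le1/4$ everywhere,
$$\min F\le F(t-4F'(t))\le F(t)-2F'(t)^2 .$$
So $|F_a'(t)|$ and $|F'_{a'}(t)|$ are at most $\sqrt{\varepsilon/2}$. For large $m$ this is less than $c_0$, which forces $t\in(t_0,r)$. The function $\omega(\cdot)$ is decreasing, so (16) and (18) give
$$\sqrt{2\varepsilon}\ge|F_a'(t)-F_{a'}'(t)|\ge c_1e^{-2J\omega(t_0)}$$
for a constant $c_1>0$.

Take $J=\lfloor(1-\zeta)\lambda/(4\omega(t_0))\rfloor$. The right-hand side is then at least $c_1\varepsilon^{(1-\zeta)/2}$, a contradiction for large $m$. No classifier is therefore correct for both samples, and (17) yields
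$$\log n_{\rm learn}\ge(1-\zeta-o(1))\,\frac{\lambda\log(m/\lambda)}{2\omega(t_0)}.$$
Letting $\zeta\to0$ and $t_0\to r$ completes the proof. ∎
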